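# Tight Approximation Ratios and an Efficient Scheme for a Class-Constrained Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the knapsack problem with compartments of Xavier and Miyazawa. A compartment holds items of a single class, has size between $d_{\min}$ and $d_{\max}$, and needs a wall of size $d$. Compartments and walls share a capacity $K$. A PTAS was known for $d_{\min}=0$, while the unrestricted problem has no approximation unless $P=NP$.

For $d_{\min}=0$ we give an efficient PTAS with running time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}|I|^{O(1)}$. Under the Exponential Time Hypothesis, the exponent is optimal up to the logarithmic factors. For $d_{\min}>0$ we determine the best polynomial-time ratio, up to an arbitrarily small $\epsilon$ and assuming $P\ne NP$, for every fixed $\rho=d_{\max}/d_{\min}$ and $q=\lfloor K/(d_{\max}+d)\rfloor$. For $q\ge1$, it is $q/(q+1)$ if $\rho\ge2$, it is $1/2$ if $1<\rho<2$, and it is $0$ if $\rho=1$.

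**Key Words:** Approximation schemes, class-constrained knapsack, minimum filling, approximation threshold.

## 1 Introduction

The input of problem G-KNAPSACK [15] consists of items, each with a size, a value and a class, and four numbers $K,d,d_{\min},d_{\max}$. A compartment is a set of items of one class whose total size lies in $[d_{\min},d_{\max}]$. It occupies its own size plus $d$, the size of a wall. The goal is to choose disjoint compartments that occupy at most $K$ in total and have maximum value.

The problem models the cutting of steel rolls in two phases [5]. Compartments are the intermediate rolls, and the machines that process these rolls impose both a minimum and a maximum width. A positive $d_{\min}$ is therefore part of the application.

An $\alpha$-approximation is a polynomial-time algorithm that returns, for each instance $I$, a feasible solution of value at least $\alpha\,\mathrm{OPT}(I)$. A PTAS provides a $(1-\epsilon)$-approximation for every $\epsilon>0$. It is *efficient* (an EPTAS) if its running time is $f(\epsilon)|I|^{O(1)}$, where $|I|$ is the input length. It is an FPTAS if, in addition, $f$ is polynomial in $1/\epsilon$.

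**Results:** Xavier and Miyazawa [15] gave a PTAS for $d_{\min}=0$, whose running time is a polynomial of degree growing with $1/\epsilon$. We improve both the running time and the range of this theorem.

Suppose that $d_{\max}\ge2d_{\min}$. In time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}|I|^{O(1)}$ we find compartments of total value at least $(1-\epsilon)\mathrm{OPT}$. They respect both size bounds, and they exceed $K$ by at most $\epsilon d_{\min}$ per compartment (Theorem 3.5). For $d_{\min}=0$ this is an EPTAS. For $d_{\min}>0$ it yields a feasible solution with ratio $q/(q+1)-\epsilon$, where
$$q=\lfloor K/(d_{\max}+d)\rfloor$$
is the number of full compartments that fit in the knapsack.

For $(1+\delta)d_{\min}\le d_{\max}<2d_{\min}$, with $\delta>0$ fixed and $q\ge1$, we give a $(1/2-\epsilon)$-approximation (Theorem 4.4). Neither ratio can be improved unless $P=NP$ (Theorem 5.1). Table 1 shows the resulting classification. The algorithms are deterministic, and they allow any number of classes and of item sizes.

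| Compartment bounds | $q=0$ | $q\ge1$ |
|---|---|---|
| $d_{\min}=0$ | $1$ (EPTAS) | $1$ (EPTAS) |
| $\rho\ge2$ | $0$ | $q/(q+1)$ |
| $1<\rho<2$ | $0$ | $1/2$ |
| $\rho=1$ | no compartment fits | $0$ (see [15]) |

Table 1: Supremum of the achievable ratios for fixed $\rho=d_{\max}/d_{\min}$ and $q$, assuming $P\ne NP$.

**Related Work:** Besides the PTAS, [15] contains an FPTAS for a constant number of sizes per class, and a proof that the general problem cannot be approximated. In the hard instances of that proof, the knapsack holds one compartment and only one compartment size is attainable. See also [16] for the problem without a minimum size. We know of no earlier EPTAS for G-KNAPSACK with arbitrary item sizes, and of no earlier approximation for such instances when $d_{\min}>0$.

For the multiple knapsack problem, Kellerer [11] gave a PTAS for equal capacities, and Chekuri and Khanna [2] gave one for arbitrary capacities. We use as a subroutine the EPTAS of Jansen [9], which [3] reports as the fastest known. Jansen, Land and Land [10] proved a nearly matching lower bound under the Exponential Time Hypothesis (ETH). That problem has neither a shared capacity nor minimum loads.

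Krumke and Thielen [12] studied generalized assignment with minimum quantities. They proved that it cannot be approximated in general, and gave algorithms for restricted cases, including algorithms that violate the load bounds. Hellwig and Souza [6] gave a $1/5$-approximation for generalized bin covering. This is a special case of our problem, and we obtain the ratio $1/2-\epsilon$ for it (Corollary 4.5).

We borrow several techniques. Treating each class separately and then combining the classes is the plan of [15]. Choosing the smallest items among those of similar value follows [2, 11]. We also use linear grouping [4], shifting [7], and the rounding of Shmoys and Tardos [14], with sizes truncated as in work on max-min allocation (see [1]).

**Organization:** Section 2 reduces the problem to building a list of candidates for each class. Section 3 builds the lists for $d_{\max}\ge2d_{\min}$, and Section 4 does so for narrower intervals. Section 5 contains the lower bounds.

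## 2 Generic Algorithm

Write $a=d_{\min}$ and $b=d_{\max}$. There are $n$ items and $m$ classes, and item $e$ has size $s_e$ and value $v_e$. For a set $X$ of items, $s(X)$ and $v(X)$ are the corresponding sums. All input numbers are non-negative integers. We assume that $b>0$, since the case $b=0$ is trivial, and that no item is larger than $b$. We also assume that $N=1/\epsilon$ is an integer and $N\ge20$.

A *compartment* is a nonempty set $C$ of items of one class with $a\le s(C)\le b$. An *arrangement* $F$ is a family of disjoint compartments. We write $|F|$ for their number, $v(F)$ for their total value, and
$$\mathrm{cost}(F)=\sum_{C\in F}(s(C)+d).$$
A *solution* is an arrangement of cost at most $K$.

To *guess* an object means to try every possibility. A trial is abandoned if one of its steps cannot be carried out. We use the following result.

**Theorem 2.1 (Jansen [9])** *There is an algorithm $MK$ that, given items and capacities $z_1,\dots,z_k$, finds disjoint item sets $X_1,\dots,X_k$ with $s(X_i)\le z_i$ whose total value is at least $1-\epsilon$ times the maximum. Its running time is $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ plus a polynomial in the input length.*

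Both of our algorithms end with the procedure in Figure 1. It receives a number $\eta\in[0,a]$ and, for each class $j$, a list $\mathcal L_j$ of arrangements of that class. Every list includes the empty arrangement.

> ALGORITHM $Combine(\mathcal L_1,\dots,\mathcal L_m,\eta)$
> 1. give each nonempty listed arrangement $F$ the weight $\mathrm{cost}(F)-\eta$, and the empty one weight $0$
> 2. delete the entries of weight greater than $K$, and let $V$ be the largest remaining value
> 3. if $V=0$, return the empty arrangement; otherwise round all values down to multiples of $\epsilon V/m$
> 4. choose one entry per list, with total weight at most $K$ and maximum rounded value
> 5. return the union of the chosen entries

Figure 1: Combining the classes.

**Lemma 2.2** *Suppose that the entries $F_j\in\mathcal L_j$ have total weight at most $K$. Then $Combine$ returns an arrangement $F$ with $v(F)\ge(1-\epsilon)\sum_jv(F_j)$ and $\mathrm{cost}(F)\le K+\eta|F|$. Its running time is polynomial in $1/\epsilon$ and in the length of its input.*

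*Proof.* This is the usual scaling argument [8, 15]. Step 4 is a dynamic program that stores the least weight for each prefix of the classes and each of the $O(m^2/\epsilon)$ rounded totals. The best choice of weight at most $K$ has value at least $V$, and rounding loses at most $\epsilon V$. At most $|F|$ chosen entries are nonempty, which gives the cost bound. □

## 3 The EPTAS

In this section $b\ge2a$. Until Section 3.4 we work with the items of one class.

An arrangement of the class is *reduced* if any two of its compartments have total size greater than $b$. Fix a reduced arrangement $F=\{C_1,\dots,C_k\}$ of value $w>0$, unknown to the algorithm. We build a list that contains an arrangement $F^*$ with
$$v(F^*)\ge(1-16\epsilon)w,\qquad \mathrm{cost}(F^*)\le\mathrm{cost}(F)+5\epsilon a.\tag{1}$$
We first guess $k$ and the power of two $W$ with $w\le W<2w$. The plan is to place a few items in advance, add further items with $MK$ while ignoring the minimum size, and then restore the minimum size.

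### 3.1 Repairing a Packing

A *bin* is a set $G$ of items with $s(G)\le b$. It is *short* if $s(G)<a$. Define
$$\phi(G)=\max\{s(G),a\}+d.$$

An item is a *giant* if its size exceeds $b-a$. Since $b\ge2a$, a giant is larger than both $a$ and $b/2$. Thus a bin contains at most one giant, and a bin with a giant is not short. Any item that is not a giant fits into any short bin.

> ALGORITHM $Repair(G_1,\dots,G_\ell,Y)$
> 1. while two bins are short, replace them by their union
> 2. if no bin is short, return the nonempty bins; otherwise let $G$ be the short bin
> 3. while $G$ is short and some item of $Y$ is in no bin, add that item to $G$
> 4. while $G$ is short do
> 5. &emsp; take $e\in Y\setminus G$, and let $G'$ be its bin
> 6. &emsp; if $G'-e$ is not short, move $e$ to $G$
> 7. &emsp; else if $s(G\cup G')\le b$, set $G\leftarrow G\cup G'$ and delete the bin $G'$
> 8. &emsp; else set $G\leftarrow(G\cup G')-e$ and delete the bin $G'$
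> 9. return the bins

Figure 2: Restoring the minimum size.

**Lemma 3.1** *Let $G_1,\dots,G_\ell$ be disjoint bins with union $U$. Let $Y$ be a set without giants such that $s(G_i\cup Y)\ge a$ for all $i$. Let $\sigma$ be the largest size in $Y\setminus U$, or $0$ if this set is empty. Then $Repair$ returns, in polynomial time, an arrangement of cost at most $\sum_i\phi(G_i)+\sigma$. Its item set either contains $U$, or equals $(U\cup Y)-e$ for some $e\in U\cap Y$.*

*Proof.* The union of two short bins has size less than $2a\le b$, and forming it does not increase the sum of $\phi$. This settles the case in which the algorithm stops at step 2.

After step 3 we have $s(G)\le a+\sigma$, and no other bin is short. So the bins and their walls occupy at most $\sum_i\phi(G_i)+\sigma$. Later steps increase neither the total size nor the number of bins.

If step 5 is reached, every item of $Y$ is in a bin. The item $e$ exists because $G$ contains some $G_i$, and hence $s(G\cup Y)\ge a>s(G)$. Moreover $e\in U$, because $Y\setminus U\subseteq G$.

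Steps 3 and 6 add a non-giant to a short bin, so they respect the bound $b$. Step 7 produces a bin that contains $G'$, which was not short. In step 8, both $G$ and $G'-e$ are short, so their union has size less than $b$. Its size is also greater than $b-s_e\ge a$. Thus steps 7 and 8 end the loop, and only step 8 loses an item. □

### 3.2 Few Compartments

**Lemma 3.2** *If $k\le N$, an arrangement satisfying (1) is found among $2^{O(N\log N)}|I|^{O(1)}$ trials. Each trial takes polynomial time and one call to $MK$.*

*Proof.* Discard the items of value greater than $W$. Call an item *valuable* if $v_e\ge\epsilon W$, *light* if $s_e<a$, and *tiny* if $s_e<\epsilon a$.

The *type* of an item has two components. The first is $\lfloor v_e/(\epsilon^2W)\rfloor$. The second is $\lfloor s_e/(\epsilon^2a)\rfloor$ for a light item; for any other item it only records whether the item is a giant. There are $O(N^4)$ types. The type determines whether an item is valuable, light, tiny or a giant.

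Sort the items of each type $t$ by non-decreasing size. Let $Z_t$ consist of the first $3N$ and the last $3N$ of them, or of all of them if there are fewer than $6N$.

*Choosing the items placed in advance.* Mark all valuable items and all giants of $F$. There are at most $N$ of each kind. Among the other non-tiny items of $F$, mark $N$, or all of them if there are fewer. Let $m_t$ be the number of marked items of type $t$, so that $\sum_tm_t\le3N$.

We modify $F$ until it uses at least $m_t$ items of $Z_t$ for every $t$. Suppose that it uses fewer for some $t$. Then it uses an item $e\notin Z_t$ of type $t$, and both the first $3N$ and the last $3N$ items of this type include an unused item. If $e$ is light and its compartment originally had size at most $3a/2$, replace $e$ by an unused item among the last $3N$. Otherwise replace it by an unused item among the first $3N$.

There are at most $3N$ replacements. Each changes the value by less than $\epsilon^2W$. Replacing a light item changes the size by less than $\epsilon^2a$, and replacing any other item does not increase the size. All compartments remain valid:

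- A compartment can grow only if its original size was at most $3a/2$. Its final size is then at most $3a/2+3\epsilon a\le b$.
- A compartment with a non-light item keeps such an item, so its size stays at least $a$.
- A compartment of light items can shrink only if its original size exceeded $3a/2$. Its final size is then at least $3a/2-3\epsilon a\ge a$.

We obtain an arrangement $F'=\{C'_1,\dots,C'_k\}$ with
$$v(F')\ge w-3\epsilon W,\qquad\mathrm{cost}(F')\le\mathrm{cost}(F)+3\epsilon a.$$

Form a set $P$ by taking, for each $t$, exactly $m_t$ items of $F'$ that lie in $Z_t$. Let $P_i=P\cap C'_i$. Replacements preserve types, so $P$ contains every valuable item and every giant of $F'$. It also contains either $N$ or all of the other non-tiny items of $F'$. Since $|P|\le3N$ and $\sum_t|Z_t|=O(N^5)$, we can guess $P_1,\dots,P_k$ in $2^{O(N\log N)}$ trials.

*Choosing the capacities.* Call the items of $F'$ outside $P$ *residual*, and let $T$ be their total size. Suppose first that $T>0$. Order the residual items of positive size by non-decreasing $v_e/s_e$, and remove the shortest prefix of size at least $\epsilon T$. The last removed item has value less than $\epsilon W$, and the others have total value at most $\epsilon v(F')$. The items of $F'$ that remain are therefore worth at least $w-5\epsilon W$.

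Let $t_i$ be the size of the remaining residual items of $C'_i$. Let $T'$ be the power of two with $T/2<T'\le T$, and put
$$u=\epsilon^4T',\qquad z_i=\min\{b-s(P_i),\ u\lceil t_i/u\rceil\}.$$
Then $z_i\ge t_i$. Since $\lceil t_i/u\rceil\le2N^4$, we can guess all the $z_i$ in $2^{O(N\log N)}|I|^{O(1)}$ trials. We claim that
$$\sum_i\max\{s(P_i)+z_i,\ a\}\le\sum_is(C'_i)+\epsilon a.\tag{2}$$

To prove this, let
$$D=\sum_is(C'_i)-\sum_i\max\{s(P_i)+t_i,\ a\}.$$
Comparing the sums term by term gives $D\ge0$. Since we removed size at least $\epsilon T$, we also have $D\ge\epsilon T-Na$. Hence $D\ge\epsilon^2D\ge\epsilon^3T-\epsilon a$. Replacing each $t_i$ by $z_i$ adds at most $Nu\le\epsilon^3T$ to the second sum, and (2) follows.

If $T=0$, we remove nothing and take $z_i=0$. Then (2) is immediate.

*Packing and repairing.* Run $MK$ on the items outside $P$ with capacities $z_i$, and add $P_i$ to the $i$-th set returned. The resulting bins $G_i$ have total value at least $w-6\epsilon W$. By (2),
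$$\sum_i\phi(G_i)\le\mathrm{cost}(F)+4\epsilon a.$$

Let $Y$ consist of the non-valuable non-giants that are tiny or belong to $P$. If $P$ contains $N$ non-tiny items of $Y$, then $s(Y)\ge a$. Otherwise every residual item is tiny and not valuable, so $C'_i\subseteq P_i\cup Y$ for each $i$. In both cases $s(G_i\cup Y)\ge a$.

Apply Lemma 3.1. The unpacked items of $Y$ are tiny, so $\sigma\le\epsilon a$. A lost item has value less than $\epsilon W$. The output has cost at most $\mathrm{cost}(F)+5\epsilon a$ and value at least $w-7\epsilon W\ge(1-14\epsilon)w$. □

### 3.3 Many Compartments

When $k>N$, we can use $O(\epsilon k)$ extra compartments and remove the excess at the end. However, if almost all of the available size lies in giants, a short bin may be impossible to repair. In that case we place the giants in advance, using the next lemma.

**Lemma 3.3** *Let $X$ be the set of giants of $F$. In $2^{O(N\log^2N)}$ trials we can guess a set $A$ of giants such that $|A|\le|X|+3\epsilon k$, $v(A)\ge(1-\epsilon)v(X)-\epsilon W$, and there is an injection $\pi:X\to A$ with $s_{\pi(x)}\le s_x$ for all $x\in X$.*

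*Proof.* Let $H=O(N\log N)$ be the least integer with $(1+\epsilon)^H\ge N^2$. Divide all giants of the class into groups. Group $0$ has the values below $\epsilon W/k$. For $1\le j\le H$, group $j$ has the values in
$$\big[(1+\epsilon)^{j-1}\epsilon W/k,\ (1+\epsilon)^j\epsilon W/k\big).$$
The other giants form the *top group*. Their values are at least $W/(\epsilon k)$, so at most $\lfloor\epsilon k\rfloor$ of them belong to $X$.

Let $g=\lceil\epsilon k/(H+1)\rceil$. For $0\le j\le H$, guess the number of items of $X$ in group $j$, rounded up to a multiple of $g$. Each number has at most $N(H+1)+1$ possibilities, which gives the bound on the trials. Put that many smallest items of group $j$ into $A$. From the top group, put into $A$ the $\lfloor\epsilon k\rfloor$ smallest items and the $\lfloor\epsilon k\rfloor$ most valuable items. If a group has too few items, take all of them.

Rounding adds at most $(H+1)(g-1)\le\epsilon k$ items, so $|A|\le|X|+3\epsilon k$. In each group, let $\pi$ map the $i$-th smallest item of $X$ to the $i$-th smallest item of the group. Compared with $X$, the set $A$ loses at most $\epsilon W$ in group $0$, at most an $\epsilon$ fraction of the value in groups $1,\dots,H$, and nothing in the top group. □

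**Lemma 3.4** *If $k>N$, an arrangement satisfying (1) is found among $2^{O(N\log^2N)}|I|^{O(1)}$ trials. Each trial takes polynomial time and one call to $MK$.*

*Proof.* Let $P$ be the set of the $N$ most valuable non-giants of the class, or of all non-giants if there are fewer. Let $Y$ be the set of the other non-giants. We first construct disjoint bins $G_i$ with
$$\sum_iv(G_i)\ge(1-3\epsilon)w,\qquad\sum_i\phi(G_i)\le\mathrm{cost}(F)+4\epsilon k(b+d),\qquad s(G_i\cup Y)\ge a.\tag{3}$$

*Case 1: $s(Y)\ge a$.* Order $C_1,\dots,C_k$ by non-increasing size. Cut the sequence into at most $N$ groups of $g=\lceil\epsilon k\rceil\le2\epsilon k$ compartments, the last group possibly smaller. Let $z_i$ be the largest size in the group of $C_i$, rounded up to a multiple of $\epsilon b$. These capacities can be guessed in $(N+1)^N$ trials.

We have $a\le s(C_i)\le z_i\le b$, and $z_i\le s(C_{i-g})+\epsilon b$ for $i>g$. Hence $\sum_iz_i\le\sum_is(C_i)+3\epsilon kb$. The bins that $MK$ returns for these capacities satisfy (3).

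*Case 2: $s(Y)<a$.* Number the compartments so that $C_1,\dots,C_h$ are those without a giant. Each of them meets $P$, so $h\le N$. Guess the set $P'$ of items of $P$ used by $F$, and the sets $P_i=P\cap C_i$ for $i\le h$. This takes at most $(N+2)^N$ trials. Guess also the set $A$ of Lemma 3.3.

Open one bin for each $P_i$ and one for each giant of $A$. Use $MK$ to fill the space left in these bins, up to size $b$, with items of $Y\cup(P'\setminus\bigcup_iP_i)$. One possible filling completes each $P_i$ to $C_i$, and places with $\pi(x)$ the items that accompany $x$ in $F$. So the bins have total value at least $(1-\epsilon)w-\epsilon W\ge(1-3\epsilon)w$.

A bin with a giant is not short. The bin $G_i$ opened for $P_i$ satisfies $C_i\subseteq G_i\cup(Y\cap C_i)$. This gives the last condition of (3), and also $\phi(G_i)\le s(G_i)+s(Y\cap C_i)+d$. Summing over all bins,
$$\sum_i\phi(G_i)\le\sum_{x\in A}(s_x+d)+hd+s(P')+2s(Y)\le\mathrm{cost}(F)+3\epsilon k(b+d)+2a.$$
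As $2a\le b\le\epsilon kb$, we obtain (3).

*Repairing.* In either case, let $U$ be the union of the bins, and apply Lemma 3.1 with the set $Y\cup(P\setminus U)$. If an item $e$ is lost, then $e\in Y$ and the item set of the output is $(U\cup Y\cup P)-e$. In this event $P$ has $N$ items, each worth at least $v_e$. So the output $F_1$ always has $v(F_1)\ge(1-\epsilon)v(U)\ge(1-4\epsilon)w$. Since $\sigma\le b\le\epsilon kb$, it also has
$$\mathrm{cost}(F_1)\le\mathrm{cost}(F)+5\epsilon k(b+d).$$

*Removing the excess.* Because $F$ is reduced, summing over all pairs of its compartments gives $\sum_is(C_i)\ge kb/2$. Thus $\mathrm{cost}(F)\ge k(b+d)/2$, and so
$$\mathrm{cost}(F_1)\le(1+10\epsilon)\,\mathrm{cost}(F),\qquad b+d\le2\epsilon\,\mathrm{cost}(F).$$
Order the compartments of $F_1$ by non-increasing ratio of value to cost, with those of cost zero first. Guess the longest prefix $F^*$ of cost at most $\mathrm{cost}(F)$. Either $F^*=F_1$, or $\mathrm{cost}(F^*)\ge(1-2\epsilon)\mathrm{cost}(F)$. In both cases
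$$v(F^*)\ge\frac{1-2\epsilon}{1+10\epsilon}\,v(F_1)\ge(1-12\epsilon)(1-4\epsilon)w\ge(1-16\epsilon)w.\qquad\square$$

### 3.4 The Complete Algorithm

**Theorem 3.5** *Suppose that $d_{\max}\ge2d_{\min}$. For every $\epsilon\in(0,1/2)$, one can find in time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}|I|^{O(1)}$ an arrangement $F$ with*
$$v(F)\ge(1-\epsilon)\mathrm{OPT}(I),\qquad\mathrm{cost}(F)\le K+\epsilon\,d_{\min}|F|.$$

*Proof.* For each class $j$, let $\mathcal L_j$ contain the empty arrangement and every arrangement produced by the trials of Lemmas 3.2 and 3.4. Run $Combine$ with $\eta=5\epsilon a$. The time bound follows from Theorem 2.1 and Lemma 2.2.

Two compartments of one class with total size at most $b$ can be united without increasing the cost. Hence there is an optimum solution whose part $O_j$ in each class $j$ is reduced. By (1), the list $\mathcal L_j$ has an entry of weight at most $\mathrm{cost}(O_j)$ and value at least $(1-16\epsilon)v(O_j)$. If $v(O_j)=0$, the empty entry serves.

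By Lemma 2.2, the output has value at least $(1-17\epsilon)\mathrm{OPT}(I)$ and cost at most $K+5\epsilon a|F|$. It remains to rescale $\epsilon$. □

**Corollary 3.6** *Suppose that $d_{\max}\ge2d_{\min}$. Within the time bound of Theorem 3.5 one can find:*

*(i) a solution of value at least $(1-\epsilon)\mathrm{OPT}(I)$, if $d_{\min}=0$;*

*(ii) an arrangement of cost at most $(1+\epsilon)K$ and value at least $(1-\epsilon)\mathrm{OPT}(I)$;*

*(iii) a solution of value at least $\left(\frac q{q+1}-\epsilon\right)\mathrm{OPT}(I)$.*

*Proof.* Let $F$ be given by Theorem 3.5 with parameter $\epsilon'=\epsilon/2$. Part (i) is immediate. Since $a|F|\le\mathrm{cost}(F)$, we have $\mathrm{cost}(F)\le K/(1-\epsilon')\le(1+\epsilon)K$, which is (ii).

For (iii), we may suppose that $\mathrm{cost}(F)>K$. Each compartment costs at most $b+d$, so $|F|\ge q+1$. Remove the $\lceil\epsilon'|F|\rceil$ least valuable compartments. Each removal saves at least $a$, so the result is a solution. The fraction of value lost is at most $\epsilon'+1/(q+1)$. □

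## 4 The $(1/2-\epsilon)$-Approximation

In this section $(1+\delta)a\le b<2a$, and both $\epsilon$ and the rational $\delta\in(0,1)$ are constants. Two short bins can no longer always be united. Instead, we give up every second compartment of an optimum solution, and use its small items as a reserve for the next compartment.

Let $\gamma=\delta a/8$ and $p=\lceil16/\delta\rceil$. An item is *large* if its size exceeds $\gamma$, and *small* otherwise. The *core* of a compartment is the set of its large items, and has at most $p$ elements. A compartment $C$ is *low* if $s(C)\le a+3\gamma$, and *high* otherwise.

The *capacity* $z(C)$ is $\min\{b,3a/2\}$ if $s(C)\le3a/2$, and $b$ otherwise. It takes at most two values, and satisfies
$$a+4\gamma\le z(C)\le b,\qquad s(C)\le z(C)\le s(C)+a/2.\tag{4}$$
In Sections 4.1 and 4.2 we work with one class.

### 4.1 Finding the Large Items

A *plan* is a sequence of pairs $(L'_i,z_i)$, where the $L'_i$ are disjoint sets of large items and each $z_i$ is one of the two capacities. We look for a plan in which the cores of low compartments can only grow, and those of high compartments can only shrink.

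**Lemma 4.1** *In polynomial time one can build a list of plans with the following property. Let $F=\{C_1,\dots,C_k\}$ be any arrangement of the class, with cores $L_1,\dots,L_k$. Then there are a set $J\subseteq\{1,\dots,k\}$ and a listed plan $(L'_i,z(C_i))_{i\in J}$ such that:*

*(a) $s(L_i)\le s(L'_i)\le s(L_i)+\gamma$ for each $i\in J$ with $C_i$ low;*

*(b) $s(L_i)-\gamma\le s(L'_i)\le s(L_i)$ for each $i\in J$ with $C_i$ high;*

*(c) $\sum_{i\in J}\big(v(L'_i)+v(C_i\setminus L_i)\big)\ge(1-18\epsilon)v(F)$.*

*Proof.* Let $w=v(F)$. The empty plan serves if $w=0$, so let $w>0$. Define the constants
$$\beta=p+1,\qquad R=\beta^{N-1},\qquad\tau=p^2(pR+1),\qquad M=2(1+8pR\tau^2)^p,$$
and let $j_0$ be the least integer with $\beta^{j_0}\ge M$. We will delete some compartments, and $J$ will index the survivors.

First delete the compartments of value less than $\epsilon w/n$, losing at most $\epsilon w$. Rank the others by non-increasing value.

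*Gaps and blocks.* By averaging, there is $j_1\in\{j_0,\dots,j_0+N-1\}$ such that the compartments with ranks in the intervals
$$(A/\beta,\ A],\qquad A=\beta^{j_1},\ \beta^{j_1+N},\ \beta^{j_1+2N},\dots,$$
have total value at most $\epsilon w$. Call these intervals *gaps*, and delete their compartments.

Only a constant number of compartments precede the first gap. We guess $j_1$ and their cores and capacities, and set $L'_i=L_i$ for them. The other ranks form *blocks* $(A,RA]$, one after each gap. We treat the nonempty blocks in order.

Consider such a block. Let $u$ be the value of the compartment of rank $A$, rounded up to a power of two. Each compartment of the block has value at most $u$. The preceding gap has at least $A/2$ compartments, each of value at least $u/2$. So $Au$ is at most four times the value of that gap.

We will lose at most $4Au$ in this block. The loss over all blocks is then at most $16\epsilon w$, which proves (c).

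*Removing conflicts.* The sets $L'_i$ chosen before this block contain at most $pA/\beta<A$ items. Delete the compartments of the block that contain any of these items. There are at most $A$ of them.

Call a large item *free* if it has not been chosen before this block and has value at most $u$. All core items of the surviving compartments of the block are free. Give a free item $e$ the type
$$\big(\lfloor ps_e/\gamma\rfloor,\ \lfloor pRv_e/u\rfloor\big).$$
There are at most $\tau$ types. Fix an order by size on the free items of each type.

*Grouping.* Let $g=\lfloor A/(2\tau)\rfloor\ge A/(4\tau)$. For each type, list its items in the surviving low compartments of the block by non-increasing size. List its items in the surviving high compartments of the block by non-decreasing size. Cut each list into consecutive groups of $g$ items, the last possibly smaller, and number the groups from $0$. Delete the compartments that have an item in a group numbered $0$. There are at most $2\tau g\le A$ of them.

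An item in group $h\ge1$ *requests* a *pool*: the free items of its type in positions $(h-1)g+1,\dots,hg$. Positions are counted from the largest item for a low list, and from the smallest item for a high list.

The requesting item has position greater than $hg$ in its own list, and that list consists of free items of the same type. So every item of the pool is at least as large as the requesting item in the low case, and at most as large in the high case. Each requested pool has $g$ items and receives at most $g$ requests.

Distinct requested pools are disjoint. Indeed, suppose that the two lists of a type have lengths $\ell_1$ and $\ell_2$. Their pools lie among the $\ell_1$ largest and the $\ell_2$ smallest free items of the type, and the type has at least $\ell_1+\ell_2$ free items.

*Counting patterns.* A pool is named by its type, its direction, and a number $h\le pRA/g\le4pR\tau$. The *pattern* of a compartment consists of its capacity and the multiset of the names of the pools that it requests. There are at most $M$ patterns.

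Let $g'=\lfloor A/M\rfloor\ge A/(2M)$. Delete at most $Mg'\le A$ further compartments, so that the number of survivors with each pattern is a multiple of $g'$. Each of these numbers has at most $2RM+1$ possibilities.

The algorithm guesses $u$ and these numbers. It can then compute the pools and build the sets $L'_i$, serving each request with a new item of the requested pool. Each core item is replaced by an item of the same type, so its size changes by less than $\gamma/p$, and in the required direction. This proves (a) and (b).

The replacements lose value at most $pRA\cdot u/(pR)=Au$. The at most $3A$ deleted compartments are worth at most $3Au$. The loss in the block is thus at most $4Au$, as promised.

*Number of trials.* There are at most $\log_2n$ blocks, and each has a constant number of choices for its pattern counts. This gives polynomially many choices in total. The first value of $u$ has $O(|I|)$ possibilities. The later values form a non-increasing sequence of powers of two, all within a factor $2n/\epsilon$ of the first. There are $2^{O(\log(n/\epsilon))}$ such sequences. □

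### 4.2 Packing the Small Items

Once the large items are placed, the upper and the lower bounds can be treated separately. The argument is in the spirit of the Mendelsohn–Dulmage theorem on matchings [13].

**Lemma 4.2** *Let $(L'_i,z_i)_{i\in J}$ be a plan. Let $(X_i)$ be disjoint sets of small items with $s(L'_i\cup X_i)\le z_i$. Let $(Y_i)$ be disjoint sets of small items with $s(L'_i\cup Y_i)\ge a$. The two families may share items. In polynomial time one can find disjoint compartments $B_i\supseteq L'_i$, for $i\in J$, with $s(B_i)\le z_i$ and $\bigcup_iX_i\subseteq\bigcup_iB_i$.*

*Proof.* Start with $B_i=L'_i\cup X_i$. While some $B_i$ has size less than $a$, there is an item $e\in Y_i\setminus B_i$. Put $e$ into $B_i$, removing it from another set if necessary. The new size of $B_i$ is less than $a+\gamma\le z_i$, and no item leaves the union. Since the sets $Y_i$ are disjoint, $e$ never moves again. So the process stops after at most $n$ moves. □

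The sets $X_i$ will come from $MK$. Finding the sets $Y_i$ is NP-hard in general, and here we need the reserves. A set of small items *covers $r$ with reserve* if it has two disjoint subsets, of sizes at least $r$ and at least $\min\{r,\gamma\}$.

**Lemma 4.3** *Let numbers $r_i\ge0$, $i\in J$, be given. Suppose that there are disjoint sets $Y^*_i$ of small items with $s(Y^*_i)\ge r_i$ for all $i$, such that $Y^*_i$ covers $r_i$ with reserve for all but at most one $i$. Then one can find in polynomial time disjoint sets $Y_i$ of small items with $s(Y_i)\ge r_i$ for all $i\in J$.*

*Proof.* We may assume that $J\neq\emptyset$. Guess the exceptional index $j$, taking any index if there is no exception. Let $\Lambda$ be the total size of the small items. Solve the following system, in variables $y_{ei}\ge0$ for small items $e$ and indices $i\ne j$:
$$\begin{aligned}
&\textstyle\sum_{i}y_{ei}\le1&&\text{for each }e,\\
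&\textstyle\sum_e\min\{s_e,r_i\}\,y_{ei}\ge r_i+\min\{r_i,\gamma\}&&\text{for each }i\ne j,\\
&\textstyle\sum_{e,i}s_e\,y_{ei}\le\Lambda-r_j.
\end{aligned}$$
The sets $Y^*_i$ with $i\ne j$ give a feasible point. The second condition holds because $\sum_{e\in Z}\min\{s_e,r\}\ge\min\{s(Z),r\}$ for every set $Z$. The third holds because these sets avoid $Y^*_j$.

We round as in [14]. For each $i\ne j$, lay intervals of lengths $y_{ei}$ consecutively on the half-line $[0,\infty)$, in non-increasing order of $s_e$. Each fully occupied interval $[h-1,h]$, with $h$ a positive integer, is a *slot*. The overlaps between items and slots form a fractional matching that covers every slot and uses every item at most once.

The bipartite matching polytope is integral. Hence we can find a matching that covers all slots, uses only pairs with positive overlap, and has total item size at most $\Lambda-r_j$. Let $Y_i$ be the set of items matched to the slots of $i$.

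The item matched to $[h-1,h]$ is at least as large as every item that overlaps $[h,h+1]$. The interval $[0,1]$ contributes at most $\min\{r_i,\gamma\}$ to the left side of the second condition. Therefore
$$s(Y_i)\ge\sum_{e\in Y_i}\min\{s_e,r_i\}\ge\sum_e\min\{s_e,r_i\}\,y_{ei}-\min\{r_i,\gamma\}\ge r_i.$$
The unmatched small items have total size at least $r_j$, and they form $Y_j$. □

### 4.3 The Complete Algorithm

> ALGORITHM $Half(I)$
> 1. for each class $j$ do
> 2. &emsp; let $\mathcal L_j$ contain only the empty arrangement
> 3. &emsp; for each plan $(L'_i,z_i)$ listed by Lemma 4.1 do
> 4. &emsp;&emsp; find sets $X_i$ by running $MK$ on the small items, with capacities $z_i-s(L'_i)$
> 5. &emsp;&emsp; find sets $Y_i$ by Lemma 4.3, with $r_i=\max\{0,a-s(L'_i)\}$
> 6. &emsp;&emsp; if both steps succeed, add the arrangement given by Lemma 4.2 to $\mathcal L_j$
> 7. return $Combine(\mathcal L_1,\dots,\mathcal L_m,0)$

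Figure 3: The algorithm for $d_{\max}<2d_{\min}$.

**Theorem 4.4** *For all fixed $\delta,\epsilon>0$, there is a $(1/2-\epsilon)$-approximation for the instances of G-KNAPSACK with $(1+\delta)d_{\min}\le d_{\max}<2d_{\min}$ and $K\ge d_{\max}+d$.*

*Proof.* Algorithm $Half$ runs in polynomial time and returns a solution. We bound its value, assuming that $\mathrm{OPT}(I)>0$.

Define the *demand* of a compartment with core $L$ as $\max\{0,a-s(L)\}$. The small items of a compartment have total size at least its demand. List the compartments of an optimum solution class by class, and within each class by non-increasing demand. *Select* either those in odd positions or those in even positions, whichever have greater value. The selected compartments are worth at least $\mathrm{OPT}(I)/2$.

Fix a class, and let $F=\{C_1,\dots,C_k\}$ be its selected compartments, with cores $L_i$. Consider the set $J$ and the plan that Lemma 4.1 provides for $F$. Write $X^*_i=C_i\setminus L_i$ and $z_i=z(C_i)$.

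*Step 4 succeeds.* If $C_i$ is low, then $s(L'_i\cup X^*_i)\le a+4\gamma\le z_i$. If $C_i$ is high, then $s(L'_i\cup X^*_i)\le s(C_i)\le z_i$. So the sets $X^*_i$ fit, and $MK$ obtains value at least $(1-\epsilon)\sum_{i\in J}v(X^*_i)$.

*Step 5 succeeds.* We exhibit the sets $Y^*_i$ required by Lemma 4.3. If $r_i=0$, take $Y^*_i=\emptyset$. Otherwise there are three cases.

- $C_i$ is high. By (b), $s(X^*_i)>a+3\gamma-s(L_i)\ge r_i+2\gamma$. A minimal subset of $X^*_i$ of size at least $\gamma$ has size less than $2\gamma$. So $Y^*_i=X^*_i$ covers $r_i$ with reserve.
- $C_i$ is low and is not the first compartment of its class in the list. By (a), $r_i$ is at most the demand of $C_i$, and hence at most the demand of its predecessor. Let $Y^*_i$ consist of the small items of both compartments. It covers $r_i$ with reserve.
- $C_i$ is low and is the first compartment of its class in the list. Take $Y^*_i=X^*_i$, which has size at least $r_i$ by (a). This is the only exception.

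The predecessors are distinct and are not selected, so the sets $Y^*_i$ are disjoint.

By Lemma 4.2, property (c) and (4), the list of this class therefore contains an arrangement $F^*$ with
$$|F^*|\le|F|,\qquad v(F^*)\ge(1-19\epsilon)v(F),\qquad\mathrm{cost}(F^*)\le\mathrm{cost}(F)+\tfrac a2|F|.$$

We check that these arrangements, taken over all classes, cost at most $K$. If the optimum has one compartment, they have at most one compartment in total, of cost at most $b+d\le K$. Otherwise, the number of selected compartments is at most twice the number of unselected ones. Each unselected compartment costs at least $a$, and this pays for the extra $a/2$ per selected compartment.

By Lemma 2.2, the output has value at least $(1-20\epsilon)\mathrm{OPT}(I)/2$. It remains to rescale $\epsilon$. □

In *generalized bin covering* with unit supply [6], we are given items with sizes, and individual bins with demands and profits. A bin earns its profit if the items assigned to it have total size at least its demand. No ratio above $1/2$ is possible unless $P=NP$ (see [6]).

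**Corollary 4.5** *Generalized bin covering with unit supply has a $(1/2-\epsilon)$-approximation for every fixed $\epsilon>0$.*

*Proof.* Choose an even $a$ greater than four times the sum of all sizes and demands. Let $b=3a/2$ and $d=0$, and let $K$ be $b$ times the number of bins. Use one class, and give the original items value $0$. For each bin with demand $r$, add an item of size $a-r$ whose value is the profit of the bin.

Every compartment contains exactly one added item, together with original items that cover the corresponding bin. Conversely, every covered bin gives a compartment. Theorem 4.4 applies with $\delta=1/2$. □

## 5 Inapproximability of the G-KNAPSACK Problem

We reduce from PARTITION: given positive integers $x_1,\dots,x_n$ with sum $2B$, decide whether some subset has sum $B$. The first two constructions below adapt the reduction of [15]. The third adapts the folklore reduction for covering two bins (see [6]).

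**Theorem 5.1** *Fix a rational $\rho\ge1$ and an integer $q\ge0$. Consider the instances with $d_{\max}=\rho\,d_{\min}>0$ and $\lfloor K/(d_{\max}+d)\rfloor=q$. Unless $P=NP$, they admit no approximation with ratio greater than*

*(i) $0$, if $\rho=1$ and $q\ge1$;*

*(ii) $q/(q+1)$, if $\rho>1$;*

*(iii) $1/2$, if $1<\rho<2$ and $q\ge1$.*

*This holds even with one class and $d=0$.*

*Proof.* Each construction has $n$ *fillers*, of value $0$ and with sizes proportional to $x_1,\dots,x_n$. We use rational sizes, which can be scaled to integers.

(i) Let $a=b=2$ and $K=qb$. The fillers have total size $2$, and there is one more item, of size $1$ and value $1$. This item can be placed in a compartment exactly when some fillers have total size $1$. So the optimum is $1$ for a yes-instance and $0$ otherwise.

(ii) Let $a=2$, $b=2\rho$ and $K=qb+a$, so that $\lfloor K/b\rfloor=q$. Take the items of (i), and $q$ further items of size $b$ and value $1$. In a solution of value $q+1$, these further items fill $q$ compartments. The compartment with the other item of value $1$ must then have size exactly $a$. So the optimum is $q+1$ for a yes-instance and at most $q$ otherwise.

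(iii) Let $a=1$, $b=\rho$ and $K=\max\{2,qb\}$, so that $\lfloor K/b\rfloor=q$. Take two items of value $1$ and size $y=(2+\rho)/4$, and fillers of total size $2(1-y)$. Since $b/2<y<a$, the two items need different compartments, and each needs fillers of size at least $1-y$. So the optimum is $2$ for a yes-instance and at most $1$ otherwise. □

Theorem 5.1, Corollary 3.6 and Theorem 4.4 together give Table 1. Finally, the known lower bound for the multiple knapsack problem [10] carries over to our setting.

**Theorem 5.2** *Under ETH, G-KNAPSACK with $d_{\min}=0$ has no approximation scheme with running time $2^{o(1/\epsilon)}|I|^{O(1)}$. It has no FPTAS unless $P=NP$.*

*Proof.* Under ETH, SUBSET SUM with $n$ numbers cannot be solved in time $2^{o(n)}|I|^{O(1)}$ [10]. The standard reduction to PARTITION adds two numbers, so the same holds for PARTITION.

Take one class, with items of sizes $x_1,\dots,x_n$ and value $1$. Let $b=B$, $d=2B+1$ and $K=2(b+d)$. Three walls exceed $K$, so the optimum is $n$ exactly for the yes-instances. A scheme run with $\epsilon=1/(n+1)$ decides whether this is the case. □

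## 6 Conclusion

The PTAS for $d_{\min}=0$ can be made efficient, with a nearly optimal dependence on $\epsilon$ under ETH. For positive $d_{\min}$, the approximability changes at $d_{\max}=2d_{\min}$. From this point on, the achievable ratio tends to $1$ as the number of full compartments that fit in the knapsack grows. Below it, no ratio above $1/2$ is possible unless $P=NP$, however large the knapsack is. The degree of the running time in Theorem 4.4 depends on $\epsilon$ and $\delta$, and we leave open whether this can be avoided.
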